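# Learning algorithms for wireless scheduling with optimal regret against the greedy schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless network that schedules its links under primary interference while learning their mean rates. Stahlbuhk, Shrader and Modiano bounded the regret relative to the offline greedy matching by $O(|E|\Delta_{\min}^{-2}\log n)$, where $|E|$ is the number of links, $n$ is the horizon, and $\Delta_{\min}$ is the smallest gap between adjacent links. We show that the optimal exponent of the gap is $3/2$. A polynomial-time algorithm with no tuning parameters has regret $O(|E|\Delta_{\min}^{-3/2}\log n)$, and a matching lower bound holds for every consistent policy. We also give a link-by-link bound of optimal order and two distributed implementations.

*Keywords:* Wireless networks, transmission scheduling, combinatorial bandits, greedy matching

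## 1. Introduction

Links in a wireless network interfere with one another, so only some of them can be active at a time. A good choice depends on their rates, and the rate of a link is observed only when the link is used. A scheduler therefore loses throughput while it learns, and we would like this loss to be as small as possible.

When the rates are known, schedules of maximum weight are throughput optimal [2]. Greedy schedules are the usual substitute, since they retain a guaranteed fraction of the throughput [3] and are simple to construct [4]. This makes the greedy schedule a natural benchmark for a learning algorithm.

Stahlbuhk, Shrader and Modiano [1] studied this benchmark under primary interference. Their algorithm builds a greedy matching from upper confidence bounds (UCBs). Their Theorem 1 implies that its regret satisfies

$$\limsup_{n\to\infty}\frac{R^o(n)}{\log n}\le \frac{16|E|}{\Delta_{\min}^2}.\tag{1}$$

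They asked whether the square can be removed and proved that it cannot for their algorithm. They also pointed out that this lower bound does not cover other policies.

In this paper we settle the question for all consistent policies, that is, those whose regret is subpolynomial on every instance. In the worst case over networks with given $|E|$ and $\Delta_{\min}\le 1/32$, the optimal coefficient of $\log n$ is

$$\Theta\left(\min\left\{\frac{|E|}{\Delta_{\min}^{3/2}},\ \frac{|E|^{3/2}}{\Delta_{\min}}\right\}\right).\tag{2}$$

The upper bound holds at every horizon, with an additive term of the same order as in [1]. It requires no knowledge of the gaps. We also improve the link-by-link form of the theorem in [1]. Its sum of inverse squared gaps is replaced by the geometric mean of that sum and the sum of inverse gaps, and this too is optimal.

Our algorithm compares two matchings by their optimistic rewards together with a weighted vote between their conflicting links. It activates a random matching that loses no such comparison in expectation. The reward term discourages expensive exploration. The vote ends the exploration of matchings that are nearly as good as the greedy one but cannot be greedy.

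The paper proceeds as follows. Section 2 gives the model and Section 3 reviews earlier results. Section 4 describes the algorithm, and Section 5 gives the upper and lower bounds. Section 6 treats distributed implementation and Section 7 treats general conflict graphs. The longer proofs are in the appendices.

## 2. Network model and problem formulation

We use the model of [1]. The network is a known graph $G=(N,E)$. In slot $t=1,2,\dots$, edge $e$ has capacity $w_t(e)\in[0,1]$. The vectors $w_t$ are i.i.d. over time with unknown mean $\overline w$. Capacities in the same slot may be arbitrarily correlated.

In each slot a policy chooses a matching $M_t$, using its past observations and possibly randomization. It then observes and collects $w_t(e)$ for each $e\in M_t$. For a function $x$ on the edges, we write $x(M)=\sum_{e\in M}x(e)$.

The offline greedy matching $M^o$ is obtained by scanning the edges in decreasing order of $\overline w$ and keeping each edge that fits. The regret is

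$$R^o(n)=\mathbb E\left[\sum_{t=1}^n\big(\overline w(M^o)-\overline w(M_t)\big)\right].$$

### 2.1. Notation and additional assumptions

Let $\mathcal N(e)$ be the set of other edges that share a node with $e$. As in [1], adjacent edges have different means, and $\Delta_{\min}$ is the smallest such difference. We assume that some two edges are adjacent.

The matching $M^o$ is the only one in which every excluded edge has a heavier neighbor in the matching. Indeed, if two matchings had this property, the heaviest edge of their symmetric difference would give a contradiction.

For $f\notin M^o$, let the *blocker* $\pi(f)$ be a heaviest edge of $M^o\cap\mathcal N(f)$. Put $\Delta_f=\overline w(\pi(f))-\overline w(f)\ge\Delta_{\min}$, and define

$$H_1=\sum_{f\notin M^o}\frac1{\Delta_f},\qquad H_2=\sum_{f\notin M^o}\frac{\overline w(\pi(f))}{\Delta_f^2},\qquad \ell=\min\left\{|E|,\frac1{\Delta_{\min}}\right\}.$$

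Since $\Delta_f\le\overline w(\pi(f))\le1$, we have

$$H_1\le H_2\le H_1^2,\qquad \sqrt{H_1H_2}\le |E|\,\Delta_{\min}^{-3/2}.\tag{3}$$

The expression in (2) equals $|E|\sqrt\ell/\Delta_{\min}$. Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$.

## 3. Scheduling with unknown link rates

Our problem is a combinatorial bandit with semi-bandit feedback. UCB methods [5] give logarithmic regret against the maximum weight matching [6–8], and hence against $M^o$. Those bounds depend on gaps between entire matchings, which $\Delta_{\min}$ does not control.

For example, take a path of three independent Bernoulli edges with means $1/4$, $1/2+\gamma$ and $1/4$, where $\gamma>0$ is small. Here $M^o$ has maximum weight and $\Delta_{\min}>1/4$. By the argument of Lai and Robbins [9], a policy with subpolynomial regret against the maximum weight matching on all instances has regret $\Omega(\gamma^{-1}\log n)$ on this one. Such policies therefore satisfy no bound of the form (1).

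Another line of work measures regret against a fixed fraction of the optimum. It includes [10] and the distributed scheduler of Park, Kang and Joo [11]. These guarantees allow $R^o(n)$ to grow linearly when $M^o$ is optimal.

Regret against the greedy solution was introduced by Lin, Li and Chen [12], whose bounds for general set systems involve inverse squared gaps. For matroids, greedy is optimal and inverse gaps suffice [13]. For matchings, the best earlier bound we know is [1, Theorem 1], whose coefficient of $\log n$ is at least $8H_2$. Inverse squared gaps are also unavoidable for individual agents learning a stable matching [14]. That lower bound does not apply here, because a loss on one link can be offset by a gain on another.

Our algorithm borrows from the theory of popular matchings, in which two matchings are compared by a vote [15]. Kavitha, Mestre and Nasre [16] showed that a popular *mixed* matching always exists and can be found by linear programming. Huang and Kavitha [17] studied utility maximization among popular mixed matchings. The same equilibrium notion appears in dueling bandits [18]. What we add is a vote whose weights cancel along alternating paths, and its use in bounding regret.

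## 4. Learning undefeated matchings

We first describe how one schedule is selected and then give the learning algorithm.

### 4.1. Comparing two matchings

Suppose that each edge has an index $U(e)$ and a *strength* $\sigma(e)\ge0$. Write $f\succ e$ if $U(f)>U(e)$, with ties broken by a fixed order. For adjacent edges define

$$\phi(f,e)=\begin{cases}\sigma(f)&\text{if }f\succ e,\\-\sigma(e)&\text{if }e\succ f.\end{cases}$$

Thus the edge with the higher index wins the conflict and scores its own strength. Note that

$$\phi(f,e)=-\phi(e,f),\qquad -\sigma(e)\le\phi(f,e)\le\sigma(f).\tag{4}$$

The *advantage* of a matching $M$ over a matching $M'$ is

$$A(M,M')=U(M)-U(M')+\sum_{f\in M}\ \sum_{e\in M'\cap\mathcal N(f)}\phi(f,e).\tag{5}$$

A random matching $M$ is *undefeated* if $\mathbb E[A(M,M')]\ge0$ for every fixed matching $M'$. The following argument is essentially that of [16].

**Lemma 1.** *An undefeated random matching exists. For rational $U$ and $\sigma$, the distribution of one can be computed in polynomial time.*

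**Proof.** By (4), $A(M,M')=-A(M',M)$. The finite zero-sum game with payoff $A$ therefore has value zero, and any optimal strategy is undefeated.

Let $x_f=P(f\in M)$. The condition for $M'$ is the linear inequality

$$\sum_{e\in M'}\Big(U(e)-\sum_{f\in\mathcal N(e)}x_f\,\phi(f,e)\Big)\le\sum_{f\in E}x_fU(f).$$

One maximum weight matching computation finds a violated inequality if there is one. The matching polytope can also be separated in polynomial time. The ellipsoid method therefore finds a feasible $x$ in that polytope and writes it as a convex combination of at most $|E|+1$ matchings [19]. □

### 4.2. Online learning algorithm

Let $T_t(e)$ be the number of observations of $e$ before slot $t$, and let $\widehat w_t(e)$ be their mean. Set

$$r_t(e)=\min\left\{1,\sqrt{\frac{2\log t}{T_t(e)}}\right\},\qquad U_t(e)=\widehat w_t(e)+2r_t(e)\in[0,3].$$

If $T_t(e)=0$, we take $\widehat w_t(e)=0$ and $r_t(e)=1$. In slot $t$ the algorithm does the following.

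1. Compute the indices $U_t$ and their order $\succ_t$.
2. Compute strengths $\sigma_t$ by one of the two rules below. Let $A_t$ be the resulting advantage.
3. Draw an undefeated matching $M_t$ for $A_t$, activate it, and record the observations.

**Fixed rule.** For a parameter $\beta\in(0,1]$, let $\sigma_t(e)=\beta U_t(e)$.

**Self-tuned rule.** Compute the following upper confidence bound on $\Delta_{\min}$:

$$\delta_t=\min\Big\{1,\ \min_{e\in E,\ f\in\mathcal N(e)}\big(|\widehat w_t(e)-\widehat w_t(f)|+r_t(e)+r_t(f)\big)\Big\}.$$

Let $\operatorname{rank}_t(e)\in\{1,\dots,|E|\}$ be the position of $e$ in the order $\succ_t$, counted from the bottom. Then set

$$\sigma_t(e)=\begin{cases}\sqrt{\delta_t}\;U_t(e)/3&\text{if }\delta_t\ge1/|E|,\\[2pt] \delta_t\operatorname{rank}_t(e)/\sqrt{|E|}&\text{otherwise.}\end{cases}$$

Neither rule uses the horizon. We treat arithmetic as exact. Rounding the coefficients in (5) so that $A_t$ changes by at most $t^{-2}$ adds less than 2 to the regret bounds.

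## 5. Performance analysis under primary interference

We first bound the regret of the algorithm. We then show that no consistent policy does better by more than a constant factor in the worst case.

### 5.1. Regret bounds

Call slot $t$ *typical* if $|\widehat w_t(e)-\overline w(e)|\le r_t(e)$ for all $e$. Put $\rho_t(e)=3r_t(e)$. In a typical slot,

$$\overline w(e)+r_t(e)\le U_t(e)\le\overline w(e)+\rho_t(e),\qquad \delta_t\ge\Delta_{\min}.\tag{6}$$

**Lemma 2.** *The expected number of atypical slots is at most $|E|/4$.*

**Proof.** Since $w_t$ is independent of $M_t$ and the past, the successive observations of an edge are i.i.d. By Hoeffding's inequality, the mean of the first $s$ of them is in error by more than $\sqrt{2\log t/s}$ with probability at most $2t^{-4}$. No error exceeds 1. Take a union bound over the edges and over $1\le s<t$, and use $\sum_{t\geq 1}2(t-1)t^{-4}<1/4$. □

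Call an edge $f\notin M^o$ *inverted* in slot $t$ if $f\succ_t\pi(f)$.

**Lemma 3.** *If $f$ is inverted in a typical slot, then $\rho_t(f)\ge\Delta_f$ and $\delta_t\le\frac83\rho_t(f)$.*

**Proof.** Let $e=\pi(f)$. From $U_t(f)\ge U_t(e)$ and (6) we get $\Delta_f+r_t(e)\le3r_t(f)$. This gives the first claim. It also gives $\delta_t\le\Delta_f+2r_t(e)+2r_t(f)\le8r_t(f)$. □

The next lemma is the main step. It assigns all regret to active edges outside $M^o$. Define the *charge* of $f\notin M^o$ by

$$c_t(f)=\begin{cases}\rho_t(f)+2\sigma_t(f)&\text{if $f$ is inverted,}\\ \rho_t(f)+\sigma_t(f)-\sigma_t(\pi(f))&\text{otherwise.}\end{cases}$$

**Lemma 4.** *In a typical slot, every matching $M$ satisfies*

$$\overline w(M^o)-\overline w(M)+A_t(M,M^o)\le\sum_{f\in M\setminus M^o}c_t(f).$$

**Proof.** Common edges cancel, so (6) gives

$$\overline w(M^o)-\overline w(M)+U_t(M)-U_t(M^o)\le\sum_{f\in M\setminus M^o}\rho_t(f).$$

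It remains to bound the double sum in (5). An edge of $M\cap M^o$ has no neighbor in $M^o$. An edge $f\in M\setminus M^o$ has at most two, and one of them is $\pi(f)$. By (4), each contributes at most $\sigma_t(f)$. If $f$ is not inverted, then $\pi(f)$ contributes exactly $-\sigma_t(\pi(f))$. □

Consider the fixed rule. An inverted edge pays $O(\beta)$ for the vote, and it can be inverted in only $O(\Delta_f^{-2}\log n)$ of its typical activations. Afterwards the vote gives a credit of order $\beta\Delta_f$ per activation. The charge is negative once the confidence width falls below this credit. This leads to the following theorem, proved in Appendix A.

**Theorem 1.** *Under the fixed rule, for every $n$,*

$$R^o(n)\le\left(\frac{162H_1}{\beta}+36\beta H_2\right)\log n+6|N||E|.$$

*In particular, $\beta=\sqrt{H_1/H_2}$ gives $R^o(n)\le198\sqrt{H_1H_2}\,\log n+6|N||E|$.*

By (3), the tuned coefficient is never of larger order than that of [1, Theorem 1]. It is smaller by a factor of order $\sqrt{H_2/H_1}$. The best $\beta$ depends on the means, but Appendix A shows that it can be learned.

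**Corollary 1.** *A polynomial-time policy that knows only $G$ satisfies, on every instance,*

$$\limsup_{n\to\infty}\frac{R^o(n)}{\log n}\le800\sqrt{H_1H_2}.$$

The self-tuned rule gives a bound at every horizon without prior knowledge. The proof is in Appendix B.

**Theorem 2.** *Under the self-tuned rule, for every $n$,*

$$R^o(n)\le288\min\left\{\frac{|E|}{\Delta_{\min}^{3/2}},\ \frac{|E|^{3/2}}{\Delta_{\min}}\right\}\log n+6|N||E|.$$

### 5.2. A lower bound for all consistent policies

A policy is *consistent* on $G$ if, for every capacity distribution allowed in Section 2 and every $\alpha>0$, it has $R^o(n)\le n^\alpha$ for all large $n$. The policy may be centralized and computationally unbounded. Both the algorithm of [1] and ours are consistent.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold. In both parts the network is a forest with Bernoulli capacities.*

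*(a) For every integer $m\ge6$ and every $\Delta\in(0,1/32]$, there is a network with $|E|=m$ and $\Delta_{\min}=\Delta$ on which every consistent policy satisfies*

$$\liminf_{n\to\infty}\frac{R^o(n)}{\log n}\ge c\min\left\{\frac{m}{\Delta^{3/2}},\ \frac{m^{3/2}}{\Delta}\right\}.$$

*(b) Whenever $1\le h_1\le h_2\le h_1^2$, there is a network with $H_1=\Theta(h_1)$ and $H_2=\Theta(h_2)$ on which every consistent policy satisfies*

$$\liminf_{n\to\infty}\frac{R^o(n)}{\log n}\ge c\sqrt{H_1H_2}.$$

The proof is in Appendix C. To see where the exponent comes from, take $k$ links at a common node, each trailing its own blocker by $\Delta$. If any one of them overtook its blocker, the greedy matching would change along a shared path of length about $2k$.

A common interference signal can shift the means along this path together, a device similar to the correlated paths of [7]. The policy then needs about $k\Delta^{-2}\log n$ exploratory slots, each costing about $\sqrt k\,\Delta$. The means must decrease along the path in steps of at least $\Delta$, so $k$ can be as large as order $1/\Delta$. The resulting regret is $\Delta^{-3/2}\log n$ per link.

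## 6. Distributed network control

The algorithm of Section 4 uses the statistics of all links. We give two implementations without a central controller. Each at most doubles the logarithmic term of the regret.

**Rare reports.** Assume that $G$ is connected and that the nodes share a random seed. Every node stores the last reported count and sample mean of each edge, and runs the algorithm on this table. The edges take turns in cyclic order, one at the end of each slot. On its turn, an edge floods a new report only if its number of observations exceeds twice its reported count.

**Local clusters.** This version uses the fixed rule and a known lower bound $\Delta\le\Delta_{\min}$. It relies on random partitions, which were applied to scheduling with known rates in [20]. We use the following result of Miller, Peng and Xu [21, Section 4]. For $\theta\in(0,1/2]$, breadth-first searches with random head starts partition the nodes into connected clusters so that each edge joins two clusters with probability at most $\theta$. The largest cluster radius has expectation $O(\theta^{-1}\log|N|)$.

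Let $\kappa=\beta\Delta/2$, $\theta=\kappa/30$ and $M_0=\emptyset$. In slot $t$, draw a fresh partition. The set $F$ of edges of $M_{t-1}$ that join two clusters stays active. Call an edge *free* if it lies within a cluster and has no neighbor in $F$. Each cluster activates an undefeated matching of its free edges, using indices $U_t+\kappa$ and strengths $\beta U_t$.

**Theorem 4.** *(a) With rare reports, Theorems 1 and 2 hold with their logarithmic terms doubled and additive term $O(|E|^2)$. Each node sends at most one message per incident edge per slot. At most $2|E|^2(1+\log_2n)$ messages are sent in $n$ slots.*

*(b) With local clusters, the expected largest radius is $O((\beta\Delta)^{-1}\log|N|)$, and*

$$R^o(n)\le\left(\frac{324H_1}{\beta}+36\beta H_2\right)\log n+6|N||E|.$$

*For $\beta=\sqrt\Delta$, the coefficient of $\log n$ is at most $360|E|\Delta^{-3/2}$.*

The proof is in Appendix D. The per-slot message count in (a) matches the bound for the greedy protocol [4] used in [1]. Both implementations need more memory and computation than that protocol.

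## 7. Extensions to other scheduling constraints

Now let the activation sets be the independent sets of an arbitrary conflict graph, with neighborhoods defined by conflicts. Let $K$ be the largest size of an activation set.

For $M\ne M'$, replace (5) by

$$A_t(M,M')=U_t(M)-U_t(M')\pm\delta_t\sqrt K.$$

The sign is positive if the $\succ_t$-highest edge of $M\triangle M'$ belongs to $M$, and negative otherwise. Set $A_t(M,M)=0$. This payoff is antisymmetric, so an undefeated random activation set exists. We make no claim about the time needed to compute it.

**Corollary 2.** *For every conflict graph and every $n$, this policy satisfies*

$$R^o(n)\le\frac{210|E|\sqrt K}{\Delta_{\min}}\log n+6K|E|.$$

The proof is in Appendix E. For interference degree $\chi$, the coefficient in [1, Corollary 2] is $8\chi|E||M^o|/\Delta_{\min}^2$. Since $K\le\chi|M^o|$, our coefficient per link is at most a constant times the square root of the earlier one.

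## 8. Conclusion

We determined the worst-case logarithmic regret against the greedy matching up to absolute constants, both in terms of $(|E|,\Delta_{\min})$ and in terms of $(H_1,H_2)$. For bounds linear in the number of links, the optimal gap exponent is $3/2$. Our constants are larger than those of [1] and have not been optimized.

Two questions are not settled here. The lower bound uses correlated channels, and independent channels may allow a smaller exponent. Also, we attain $\sqrt{H_1H_2}\log n$ without tuning only asymptotically.

## Appendix A. Proofs of Theorem 1 and Corollary 1

We start with a summation that is reused below. Let $\lambda=18\log n$ and $x_s=\sqrt{\lambda/s}$. Suppose that, in every typical slot, $c_t(f)\le g_f(\rho_t(f))$ for some deterministic, nonnegative, nondecreasing function $g_f$.

The history before slot $t$ determines $A_t$, the charges, and whether the slot is typical. Given that history, $A_t(M_t,M^o)$ has nonnegative expectation. By Lemma 4, the expected regret in a typical slot is at most the expected total charge of $M_t\setminus M^o$.

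Each value $T_t(f)=s$ occurs at no more than one activation of $f$. For $s\ge1$ and $t\le n$ we have $\rho_t(f)\le x_s$. For $s=0$ we use $c_t(f)\le9$, which holds because widths and strengths are at most 3. An atypical slot costs at most $|N|/2$. With Lemma 2, this gives

$$R^o(n)\le\sum_{f\notin M^o}\sum_{s\ge1}g_f(x_s)+9|E|+\frac{|N||E|}8.\tag{A.1}$$

The last two terms total at most $6|N||E|$. For $a,b>0$, comparison with integrals gives

$$\sum_{s\ge1}(ax_s-b)^+\le\frac{a^2\lambda}b,\qquad\sum_{s\ge1}\mathbf 1_{\{x_s\ge b\}}\le\frac\lambda{b^2},\qquad\sum_{s\ge1}x_s\mathbf 1_{\{x_s\ge b\}}\le\frac{2\lambda}b.\tag{A.2}$$

**Proof of Theorem 1.** Fix a typical slot and an edge $f\notin M^o$, and write $\rho=\rho_t(f)$. If $f$ is not inverted, (6) gives

$$c_t(f)\le\rho+\beta(\rho-\Delta_f).$$

If $f$ is inverted, then $\rho\ge\Delta_f$ by Lemma 3, and (6) gives

$$c_t(f)\le\rho+2\beta\big(\overline w(\pi(f))-\Delta_f+\rho\big).$$

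Since $\beta\le1$, in both cases

$$c_t(f)\le(3\rho-\beta\Delta_f)+2\beta\,\overline w(\pi(f))\,\mathbf 1_{\{\rho\ge\Delta_f\}}.\tag{A.3}$$

Let $g_f(\rho)$ be the right-hand side with its first term replaced by its positive part. By (A.2),

$$\sum_{s\ge1}g_f(x_s)\le\frac{9\lambda}{\beta\Delta_f}+\frac{2\beta\lambda\,\overline w(\pi(f))}{\Delta_f^2}.$$

Substituting in (A.1) proves the theorem. □

**Proof of Corollary 1.** Work in epochs $j=1,2,\dots$. In epoch $j$, first activate each edge alone $j^2$ times. Compute $\widehat H_1$ and $\widehat H_2$ by treating these sample means as the true means, and set

$$\beta_j=\max\Big\{2^{-j},\ \sqrt{\widehat H_1/\widehat H_2}\Big\}.$$

If two adjacent sample means coincide, set $\beta_j=1$ instead. Then run a fresh copy of the fixed rule with parameter $\beta_j$ for $n_j=2^{2^j}$ slots.

In this proof, implied constants may depend on the instance. The greedy matching is constant near $\overline w$, so $H_1$ and $H_2$ are continuous there. By Hoeffding's inequality, $\beta_j$ is within a factor $1.01$ of $\sqrt{H_1/H_2}$ except with probability $O(e^{-\gamma j^2})$, for some $\gamma>0$.

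Condition on the initial samples of the epoch. When $\beta_j$ is this accurate, Theorem 1 bounds the regret of any initial part of the run by $200\sqrt{H_1H_2}\log n_j+O(1)$. Otherwise it gives $O(4^j)$, and $\sum_j4^je^{-\gamma j^2}<\infty$. The initial samples cost $O(j^2)$.

If slot $n$ lies in epoch $J\ge2$, then $J=O(\log\log n)$ and

$$\sum_{j\le J}\log n_j\le4\log n_{J-1}\le4\log n.$$

Hence $R^o(n)\le800\sqrt{H_1H_2}\log n+O((\log\log n)^3)$. □

## Appendix B. Proof of Theorem 2

Fix a typical slot and an edge $f\notin M^o$. Write $\Delta=\Delta_{\min}$ and $\rho=\rho_t(f)$, and recall that $\delta_t\ge\Delta$.

In the first case of the self-tuned rule, $\delta_t\ge1/\ell$ and every strength is at most $\sqrt{\delta_t}$. In the second case, $\Delta<1/|E|$, so $\ell=|E|$. In both cases,

$$\sigma_t(f)\le\delta_t\sqrt\ell.\tag{B.1}$$

Suppose that $f$ is not inverted. Then $U_t(\pi(f))-U_t(f)\ge(\Delta-\rho)^+$, and the rank of $\pi(f)$ exceeds that of $f$. So $\sigma_t(\pi(f))-\sigma_t(f)$ is at least $(\Delta-\rho)^+/(3\sqrt\ell)$ in the first case and at least $\Delta/\sqrt\ell$ in the second. As $\ell\ge1$, we obtain

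$$c_t(f)\le\frac43\rho-\frac{\Delta}{3\sqrt\ell}.$$

Suppose instead that $f$ is inverted. Lemma 3 and (B.1) give $\rho\ge\Delta$ and $c_t(f)\le\rho+\frac{16}3\sqrt\ell\,\rho$. The inequality $\rho\ge\Delta$ also implies $\rho\le\frac43\rho-\Delta/(3\sqrt\ell)$.

We may therefore take

$$g_f(\rho)=\left(\frac43\rho-\frac\Delta{3\sqrt\ell}\right)^++\frac{16}3\sqrt\ell\,\rho\,\mathbf 1_{\{\rho\ge\Delta\}}.$$

By (A.2),

$$\sum_{s\ge1}g_f(x_s)\le\left(\frac{16}3+\frac{32}3\right)\frac{\lambda\sqrt\ell}\Delta=\frac{288\sqrt\ell}{\Delta}\log n.$$

The theorem follows from (A.1). □

## Appendix C. Proof of Theorem 3

**The network.** Let $L$ and $k$ be integers with $1\le L\le k\le1/(32\Delta)$, and set

$$h=\frac1{32k},\qquad\epsilon=\frac\Delta{2\sqrt L},\qquad\Gamma=k\epsilon.$$

Then $\epsilon<\Delta\le h$ and $\Gamma\le1/64$.

Build a tree from a hub node, $L$ legs and a tail. Starting at the hub, leg $i$ is a path with edges $f_i,b_i,p_i$. The tail is a path from the hub with edges $a_0,d_1,a_1,\dots,d_k,a_k$. The means are

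$$\overline w(f_i)=\tfrac12+(i-1)\Delta,\qquad\overline w(b_i)=\tfrac12+i\Delta,\qquad\overline w(p_i)=\tfrac7{32}+\Delta-\Gamma,$$

$$\overline w(a_j)=\tfrac14-2jh,\qquad\overline w(d_j)=\tfrac14-(2j-1)h.$$

All means lie in $[3/16,17/32]$, and $\Delta_{\min}=\Delta$.

In each slot a hidden fair bit $Z$ is drawn. Given $Z$, the capacities are independent Bernoulli variables. Edge $d_j$ has conditional mean $\overline w(d_j)+(Z-\frac12)/4$, and the other edges do not depend on $Z$.

The network consists of $J$ independent copies of this tree, possibly with some isolated edges. We will show that every consistent policy satisfies

$$\liminf_{n\to\infty}\frac{R^o(n)}{\log n}\ge\frac{Jk\sqrt L}{64\Delta}.\tag{C.1}$$

**Cost of exploration.** Within one tree, the greedy matching $B$ consists of all the $b_i$ and all the $a_j$. We claim that every other matching of the tree is lighter by at least $\Gamma$.

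Suppose a matching contains $f_i$. It then contains neither $a_0$ nor any other $f_{i'}$. Relative to $B$, leg $i$ gains at most

$$\overline w(f_i)+\overline w(p_i)-\overline w(b_i)=\tfrac7{32}-\Gamma,$$

and the other legs gain nothing. The tail uses at most one edge of each pair $(d_j,a_j)$. It therefore loses at least

$$\sum_{j=0}^k\overline w(a_j)-\sum_{j=1}^k\overline w(d_j)=\tfrac14-kh=\tfrac7{32}.$$

The net loss is at least $\Gamma$.

Now suppose the matching contains no $f_i$. A leg without $b_i$ loses at least $1/4$. A matching of the tail other than $\{a_0,\dots,a_k\}$ has at most $k$ edges. Since the means decrease along the tail, its $j$th edge from the hub weighs at most $\overline w(a_{j-1})$. It therefore loses at least $\overline w(a_k)=3/16$. This proves the claim.

**Alternative instances.** Fix one tree and an index $i$. In alternative $i$, raise the mean of $f_i$ by $3\Delta/2$ and set $P(Z=1)=\frac12+4\epsilon$. The second change raises the mean of each $d_j$ by $\epsilon$. Adjacent means remain distinct, and the tail remains decreasing.

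By the characterization in Section 2.1, the greedy matching of the tree is now

$$\{f_i,p_i\}\cup\{b_{i'}:i'\ne i\}\cup\{d_1,\dots,d_k\}.$$

Its weight exceeds that of $B$ by $\frac32\Delta+k\epsilon-\Gamma=\frac32\Delta$. The same case analysis shows that a matching containing $f_i$ gains at most this much over $B$, and that any other matching gains nothing.

Thus greedy is optimal in the original instance and in every alternative. In particular, every component contributes nonnegative regret in every slot.

**Information.** Let $P$ and $P_i$ be the laws of the first $n$ slots in the original instance and in alternative $i$. Expectations below are under $P$. Let $\tau$ count the slots in which the schedule on the fixed tree differs from $B$, and let $\tau_i$ count the activations of $f_i$. The edges $f_i$ share the hub, so $\sum_i\tau_i\le\tau$. Choose $i$ with $\mathbb E\tau_i\le\mathbb E\tau/L$.

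The Bernoulli divergence satisfies

$$kl(u,v)\le\frac{(u-v)^2}{v(1-v)}\le5(u-v)^2\qquad\text{for }v\in[1/2,3/5].$$

When the tree uses $B$, the observations have the same law in both instances. In any other slot, revealing $Z$ can only increase the divergence. The bit contributes at most $80\epsilon^2=20\Delta^2/L$. Given the bit, only $f_i$ has a different law, and it contributes at most $12\Delta^2$ when active. The chain rule yields

$$KL(P\|P_i)\le\frac{20\Delta^2}L\,\mathbb E\tau+12\Delta^2\,\mathbb E\tau_i\le\frac{32\Delta^2}L\,\mathbb E\tau.\tag{C.2}$$

The Bretagnolle–Huber inequality [22, Theorem 14.2] gives

$$P(\tau\ge n/2)+P_i(\tau<n/2)\ge\tfrac12e^{-KL(P\|P_i)}.$$

The regret is at least $\frac12\Gamma n\,P(\tau\ge n/2)$ in the original instance and at least $\frac34\Delta n\,P_i(\tau<n/2)$ in the alternative. By consistency, both probabilities are $O(n^{\alpha-1})$ for every $\alpha>0$. This holds uniformly in $i$, since there are finitely many alternatives.

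Hence $KL(P\|P_i)\ge(1-\alpha)\log n-O(1)$. By (C.2),

$$\liminf_{n\to\infty}\frac{\mathbb E\tau}{\log n}\ge\frac{L}{32\Delta^2}.$$

Multiplying by $\Gamma$ and summing over the trees proves (C.1).

**Part (a).** Take

$$L=k=\left\lfloor\min\left\{\frac m6,\frac1{32\Delta}\right\}\right\rfloor,\qquad J=\left\lfloor\frac m{6k}\right\rfloor.$$

Each tree has $5k+1\le6k$ edges. Add isolated edges to reach $m$. Since $J\ge m/(12k)$ and $k\ge\ell/64$, the right-hand side of (C.1) is at least $m\sqrt\ell/(6144\Delta)$.

**Part (b).** Take $\Delta=h_1/(32h_2)$, $q=\lceil h_1^2/h_2\rceil$ and $D=\lfloor1/(32\Delta)\rfloor$. Set

$$L=\min\{q,D\},\qquad k=\lceil\sqrt{LD}\,\rceil,\qquad J=\lfloor q/L\rfloor.$$

Then $L\le k\le D$, $k^2=\Theta(L/\Delta)$ and $JL=\Theta(q)$.

In each tree, the $L$ edges $f_i$ have gap $\Delta$ and blockers of mean at least $1/2$. The $L$ edges $p_i$ have gap at least $1/4$. The $k$ edges $d_j$ have gap $h$, so they contribute $O(k^2)=O(L/\Delta)$ to $H_1$ and $O(k^3)=O(L/\Delta^2)$ to $H_2$. Therefore

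$$H_1=\Theta(q/\Delta)=\Theta(h_1),\qquad H_2=\Theta(q/\Delta^2)=\Theta(h_2).$$

The right-hand side of (C.1) is $\Theta(q\Delta^{-3/2})=\Theta(\sqrt{H_1H_2})$. □

## Appendix D. Proof of Theorem 4

**Part (a).** Let $T_t(e)$ and $\widehat w_t(e)$ now denote the reported values. Each reported mean is the mean of the first $T_t(e)<t$ observations of $e$. Lemmas 2–4 and the bounds on the charges therefore remain valid.

Let $S_t(e)$ be the true number of observations before slot $t$. Just after an edge's turn, its true count is at most twice its reported count. Hence $S_t(e)\le2T_t(e)+|E|$ at all times.

The first $|E|+1$ activations of $f$ have charge at most 9 each. Among the later ones, the $s$th pair has $T_t(f)\ge s$. Since $g_f$ is nondecreasing, the total charge of $f$ in typical slots is at most

$$9(|E|+1)+2\sum_{s\ge1}g_f(x_s).$$

Together with $|N|\le|E|+1$, this proves the regret bounds.

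At most one report is flooded per slot, and it crosses each edge at most once in each direction. Every report more than doubles the reported count, so each edge reports at most $1+\log_2n$ times.

**Part (b).** Put

$$A^\kappa_t(M,M')=A_t(M,M')+\kappa(|M|-|M'|),\qquad D_t=|M^o\setminus M_t|.$$

Let $\mathbb E_t$ denote expectation given the history before the partition of slot $t$ is drawn.

Let $M'$ consist of $F$ and the free edges of $M^o$. Free edges in different clusters are not adjacent, and no free edge is adjacent to $F$. Thus $A_t^\kappa(M_t,M')$ is a sum of advantages within clusters. Each has nonnegative expectation given the partition, so

$$\mathbb E_t[A_t^\kappa(M_t,M')]\ge0.$$

We now change the second argument from $M'$ to $M^o$. First delete the edges of $F\setminus M^o$. They belong to $M_t$ and so have no neighbors in it. Deleting them cannot decrease the advantage.

Next add the edges of $M^o\setminus M'$. By (4), adding $e$ decreases the advantage by at most $U_t(e)+\kappa+2\sigma_t(e)\le10$.

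An edge of $M^o\cap M_{t-1}$ is either in $F$ or free, so it is already in $M'$. An edge of $M^o\setminus M_{t-1}$ is missing only if it, or one of its at most two neighbors in $M_{t-1}$, joins two clusters. This has probability at most $3\theta$. Hence

$$\mathbb E_t[A_t^\kappa(M_t,M^o)]\ge-30\theta D_{t-1}=-\kappa D_{t-1}.$$

Since $|M_t|-|M^o|=|M_t\setminus M^o|-D_t$, Lemma 4 gives, in a typical slot,

$$\mathbb E_t\big[\overline w(M^o)-\overline w(M_t)+\kappa(D_t-D_{t-1})\big]\le\mathbb E_t\Big[\sum_{f\in M_t\setminus M^o}\big(c_t(f)+\kappa\big)\Big].$$

In an atypical slot the left-hand side is at most $|N|$. On summing over $t$, the terms in $D_t$ telescope, at a cost of at most $\kappa D_0\le|N|/4$.

By (A.3) and $\kappa\le\beta\Delta_f/2$,

$$c_t(f)+\kappa\le\big(3\rho_t(f)-\beta\Delta_f/2\big)^++2\beta\,\overline w(\pi(f))\,\mathbf 1_{\{\rho_t(f)\ge\Delta_f\}}.$$

Summing as in Appendix A gives the stated logarithmic term. The remaining terms total at most $10|E|+|N||E|/4+|N|/4\le6|N||E|$. □

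## Appendix E. Proof of Corollary 2

Blockers are defined as before, and Lemmas 2 and 3 hold unchanged. Suppose the highest edge $f$ of $M\triangle M^o$ lies in $M$. Its blocker also lies in $M\triangle M^o$, so $f$ is inverted. Since $|M\setminus M^o|\le K$, the vote in $A_t(M,M^o)$ is, in every case, at most

$$\delta_t\sqrt K\sum_{f\in M\setminus M^o}\left(2\cdot\mathbf 1_{\{f\text{ inverted}\}}-\frac1K\right).$$

By (6) and Lemma 3, Lemma 4 then holds with charges that are at most $3+2\sqrt K$ and also at most

$$\left(\rho_t(f)-\frac{\Delta_{\min}}{\sqrt K}\right)^++\frac{16}3\sqrt K\,\rho_t(f)\,\mathbf 1_{\{\rho_t(f)\ge\Delta_{\min}\}}.$$

By (A.2), the activations of an edge after its first contribute at most $\frac{35}3\lambda\sqrt K/\Delta_{\min}=210\sqrt K\log n/\Delta_{\min}$ in typical slots. First activations and atypical slots add at most $(3+2\sqrt K)|E|+K|E|/4\le6K|E|$. □

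## References

[1] T. Stahlbuhk, B. Shrader, E. Modiano, Learning algorithms for scheduling in wireless networks with unknown channel statistics, Ad Hoc Netw. 85 (2019) 131–144.

[2] L. Tassiulas, A. Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, IEEE Trans. Autom. Control 37 (12) (1992) 1936–1948.

[3] X. Lin, N. Shroff, The impact of imperfect scheduling on cross-layer rate control in wireless networks, in: Proceedings of IEEE INFOCOM, 2005, pp. 1804–1814.

[4] J.-H. Hoepman, Simple distributed weighted matchings, arXiv:cs/0410047 (2004).

[5] P. Auer, N. Cesa-Bianchi, P. Fischer, Finite-time analysis of the multiarmed bandit problem, Mach. Learn. 47 (2002) 235–256.

[6] Y. Gai, B. Krishnamachari, R. Jain, Combinatorial network optimization with unknown variables: multi-armed bandits with linear rewards and individual observations, IEEE/ACM Trans. Netw. 20 (5) (2012) 1466–1478.

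[7] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári, Tight regret bounds for stochastic combinatorial semi-bandits, in: Proceedings of AISTATS, 2015, pp. 535–543.

[8] R. Combes, M.S. Talebi, A. Proutiere, M. Lelarge, Combinatorial bandits revisited, in: Proceedings of NIPS, 2015, pp. 2116–2124.

[9] T.L. Lai, H. Robbins, Asymptotically efficient adaptive allocation rules, Adv. Appl. Math. 6 (1985) 4–22.

[10] W. Chen, Y. Wang, Y. Yuan, Combinatorial multi-armed bandit: general framework and applications, in: Proceedings of ICML, 2013, pp. 151–159.

[11] D. Park, S. Kang, C. Joo, A learning-based distributed algorithm for scheduling in multi-hop wireless networks, J. Commun. Netw. 24 (1) (2022).

[12] T. Lin, J. Li, W. Chen, Stochastic online greedy learning with semi-bandit feedbacks, in: Proceedings of NIPS, 2015, pp. 352–360.

[13] B. Kveton, et al., Matroid bandits: fast combinatorial optimization with learning, in: Proceedings of UAI, 2014.

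[14] A. Sankararaman, S. Basu, K.A. Sankararaman, Dominate or delete: decentralized competing bandits in serial dictatorship, in: Proceedings of AISTATS, 2021.

[15] P. Gärdenfors, Match making: assignments based on bilateral preferences, Behav. Sci. 20 (3) (1975) 166–173.

[16] T. Kavitha, J. Mestre, M. Nasre, Popular mixed matchings, Theor. Comput. Sci. 412 (24) (2011) 2679–2690.

[17] C.-C. Huang, T. Kavitha, Popularity, mixed matchings, and self-duality, in: Proceedings of ACM-SIAM SODA, 2017.

[18] M. Dudík, K. Hofmann, R.E. Schapire, A. Slivkins, M. Zoghi, Contextual dueling bandits, in: Proceedings of COLT, 2015.

[19] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[20] K. Jung, D. Shah, Low delay scheduling in wireless network, in: Proceedings of IEEE ISIT, 2007.

[21] G.L. Miller, R. Peng, S.C. Xu, Parallel graph decompositions using random shifts, in: Proceedings of ACM SPAA, 2013; arXiv:1307.3692.

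[22] T. Lattimore, C. Szepesvári, Bandit Algorithms, Cambridge University Press, 2020.
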